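# De-biased Wald tests for high-dimensional expectile regression without eigenvalue conditions: the sharp trade-off between error moments and sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wald tests of finitely many linear constraints in an $s$-sparse expectile regression with $p$ covariates, when the errors have $q>2$ conditional moments. Apart from a polynomial bound on their size, the covariates need only satisfy a small-ball condition that identifies the tested contrasts. They may be collinear, non-integrable or serially dependent. We estimate the contrasts at the rate $n^{-1/2}+\{s\ln(np)/(n\ln n)\}^{1-1/q}$, and we construct a root-$n$ Wald statistic with a $\chi^2$ limit whenever $s\ln(np)/\ln n=o(n^{(q-2)/(2q-2)})$. For $p\ge n^3$, neither the rate nor the threshold can be improved. On regular i.i.d. designs the statistic has the usual sandwich variance.

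## 1. Introduction

Expectile regression (Newey and Powell, 1987) describes how covariates affect the tails of a response as well as its centre. In finance and genetics the covariates often outnumber the observations, and penalized estimators have been developed for this setting (Gu and Zou, 2016; Man et al., 2024). Such data also contain rare indicators, nearly duplicated variables and extreme values. It is therefore useful to know which conditions on the design and on the errors a valid test really needs.

For least squares, inference rests on the de-biased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). With well-conditioned Gaussian designs its sparsity threshold is $\sqrt n/\ln p$ (Cai and Guo, 2017). Belloni et al. (2015) cover non-smooth scores, and Voltarelli and Oliveira (2026) weaken the tail conditions for the Lasso. Time series and adaptively collected data are treated by Adamek et al. (2023), Deshpande et al. (2023) and Gao et al. (2024). These Lasso-based methods rely on eigenvalue conditions. The closest result without one is due to Law and Ritov (2019). They use exponential weights in mean regression, with sub-Gaussian errors and a sparse regression of the tested covariate on the others.

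For expectiles, Li et al. (2024) obtained a de-biased Wald test with a $\chi^2$ limit, and Cao and Wang (2026) adapted the node-wise construction to streaming data. The theorem of Li et al. requires i.i.d. observations, a well-conditioned design, a sparse inverse Hessian, and eight moments for both errors and covariates. Its proof needs $s=o(n^{1/4})$ at the least. Weakening the moment conditions is left there as an open problem.

We make three contributions. First, we obtain the $\chi^2$ limit with any $q>2$ error moments, and without independence, eigenvalue conditions, integrable covariates or a sparse inverse Hessian. The condition is

$$
s\,\frac{\ln(np)}{\ln n}=o\big(n^{(q-2)/(2q-2)}\big).\tag{1}
$$

For polynomial $p$ this reads $s=o(n^{3/7})$ when $q=8$, and $s=o(n^{1/3})$ when $q=4$. Second, we prove that (1) is necessary, including its logarithmic factor, and we find the minimax rate when it fails. Third, we show that on regular i.i.d. designs the estimator has the same asymptotic variance as that of Li et al.

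The procedure searches a grid of exponential size. The results therefore describe what is statistically possible, and they do not supply a fast algorithm.

Section 2 states the problem, Section 3 constructs the test, Section 4 gives the results, and Section 5 concludes. All proofs are in Appendix A.

**Notations.** Write $\langle x\rangle_M=(x\wedge M)\vee(-M)$ and $\langle x\rangle=\langle x\rangle_1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\|\cdot\|_{l_\infty}$ the largest absolute row sum. The positive semidefinite order is $\preceq$, and "w.h.p." means with probability tending to one.

## 2. The expectile model and the inference problem

Fix $\tau\in(0,1)$ and put

$$
w(u)=|\tau-\mathbb I(u<0)|,\quad \psi(u)=w(u)u,\quad \psi_M(u)=\langle\psi(u)\rangle_M,\quad \tau_0=\tau\wedge(1-\tau).
$$

The function $\psi$ is increasing, with slopes in $[\tau_0,1]$.

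We observe $(X_i,y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, adapted to a filtration $(\mathcal F_i)_{i\in\mathbb Z}$. Let $\mathsf E_i$ and $\mathsf P_i$ denote expectation and probability given $\mathcal G_i=\mathcal F_{i-1}\vee\sigma(X_i)$. The model is

$$
y_i=X_i^\top\beta^*+\epsilon_i,\qquad \mathsf E_i\psi(\epsilon_i)=0,\qquad \|\beta^*\|_0\le s,
$$

where $s\ge1$. For a known $p_0\times p$ matrix $\mathbf R$, with $p_0$ fixed, set $\theta=\mathbf R\beta^*$. We test $\mathsf H_0:\theta=\boldsymbol c$ against $\mathsf H_1:\theta\ne\boldsymbol c$.

For i.i.d. data, Li et al. (2024) estimate $\Theta=\{\mathsf E\,w(\epsilon_i)X_iX_i^\top\}^{-1}$ by node-wise regression. They then correct a penalized estimator with the weights $\mathbf R\hat\Theta X_i$. The resulting asymptotic variance is

$$
\Omega_{\mathbf R}=\mathbf R\Theta\,\mathsf E\{X_iX_i^\top\psi(\epsilon_i)^2\}\,\Theta\mathbf R^\top .
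$$

With their tuning parameters, the remainder bound in the proof of their Theorem 2 (arXiv version) is negligible only if $s^2\sqrt{s^{**}}K^3\ln p=o(\sqrt n)$. Here $s^{**}$ is the row sparsity of $\Theta$, and $K$ bounds the covariates and errors. In our setting $\Theta$ need not exist, so we construct the weights directly.

## 3. The de-biased method without an inverse Hessian

The method uses $s$, the moment order $q$ and an integer $G$. Define

$$
\varrho_n=\frac{s\ln(np)}{n\ln n},\qquad \delta_n=\varrho_n^{1-1/q},\qquad T=\varrho_n^{-1/q},\qquad N=8Gs\ln(np).
$$

Let $\mathcal B$ consist of the $s$-sparse vectors whose entries are multiples of $(np)^{-G}$ of absolute value at most $(np)^G$. Let $\mathcal U=\mathcal B-\mathcal B$. Then $|\mathcal U|\le|\mathcal B|^2\le e^N$. Ties below are broken by fixed measurable rules.

### 3.1. The initial estimators

Our initial estimator is based on pairwise tests (see Birgé, 2006), with a truncation in the spirit of Catoni (2012). Let

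$$
h(r,d)=\begin{cases}\big\langle\langle d\rangle\psi(r)/G\big\rangle-\tau_0\langle d\rangle^2/(2G),&|d|\le2\sqrt T,\\[2pt] \{\mathbb I(|r|>\sqrt T)-\tfrac12\}\ln T,&|d|>2\sqrt T,\end{cases}
$$

and

$$
Q(\beta,\beta')=\sum_{i=1}^n h\big(y_i-X_i^\top\beta,\;X_i^\top(\beta'-\beta)\big),\qquad \hat\beta=\arg\min_{\beta\in\mathcal B}\max_{\beta'\in\mathcal B}Q(\beta,\beta').
$$

The second branch of $h$ gives each gross discrepancy a weight of order $\ln T$. This produces the factor $\ln n$ in (1).

We also need one-step forecasts, which we obtain by defensive forecasting (Vovk et al., 2005). Start from $\mathcal K_0\equiv1$. Let $\hat y_i$ be the smallest root $y$ of $\sum_{\beta\in\mathcal B}\mathcal K_{i-1}(\beta)\langle X_i^\top\beta-y\rangle=0$, and set

$$
\mathcal K_i(\beta)=\mathcal K_{i-1}(\beta)\Big\{1+\frac{\langle X_i^\top\beta-\hat y_i\rangle\,\psi_T(y_i-\hat y_i)}{2T}\Big\},\qquad \hat w_i=w(y_i-\hat y_i).
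$$

### 3.2. The de-biasing weights

Assume that $G^7$ divides $n$; otherwise discard fewer than $G^7$ observations. Split the sample into $J=G^6$ consecutive *blocks* $I_1,\dots,I_J$ of length $b=n/J$. Split each block by residues modulo $G$ into *cells* of size $m=b/G$. Let $P_i$ be the set of indices that precede $i$ in its cell.

The weights $\boldsymbol\gamma_i\in\mathbb R^{p_0}$ are defined recursively. For a row $a^\top$ of $\mathbf R$, write $\gamma_i$ for the corresponding coordinate of $\boldsymbol\gamma_i$. For $u\in\mathcal U$ put

$$
f_i(u)=\langle a^\top u\rangle-\gamma_i\hat w_i\langle X_i^\top u\rangle,\qquad \ell_i(u)=\langle a^\top u\rangle^2+\langle X_i^\top u\rangle^2 .
$$

The sum of the $f_i(u)$ measures the bias that an initial error $u$ would leave. Define a probability $\pi_i$ on $\mathcal U$ and a preliminary weight by

$$
\pi_i(u)\propto\exp\Big\{G^{-2}\sum_{l\in P_i}\big(f_l(u)-G\ell_l(u)\big)\Big\},\qquad g_i=\sum_u\pi_i(u)\langle X_i^\top u\rangle,\qquad \tilde\gamma_i=\langle g_i/\delta_n\rangle_G .
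$$

Stack these over the rows to form $\tilde{\boldsymbol\gamma}_i$. Let $\nu_i$ be a unit eigenvector for the smallest eigenvalue of $\sum_l\boldsymbol\gamma_l\boldsymbol\gamma_l^\top$, where $l<i$ runs over the block of $i$. Choose its sign so that $\nu_i^\top\tilde{\boldsymbol\gamma}_i\ge0$, and set

$$
\boldsymbol\gamma_i=\tilde{\boldsymbol\gamma}_i+\nu_i/G .
$$

Thus $\boldsymbol\gamma_i$ is $\mathcal G_i$-measurable and $\pi_i$ is $\mathcal F_{i-G}$-measurable. Predictable de-biasing weights go back to Deshpande et al. (2018, 2023). The rule above is a version of Blackwell's (1956) approachability strategy with an exponential potential (Cesa-Bianchi and Lugosi, 2006).

### 3.3. Testing procedure

- **Step 1.** Compute $\hat\beta$, the forecasts $\hat y_i$ and the weights $\boldsymbol\gamma_i$.
- **Step 2.** For each block compute
$$
\hat\theta_j=\mathbf R\hat\beta+\frac1b\sum_{i\in I_j}\boldsymbol\gamma_i\psi_T(y_i-X_i^\top\hat\beta),\qquad V_j^0=\frac1b\sum_{i\in I_j}\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\psi_{n^{1/10}}(y_i-\hat y_i)^2 .
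$$
Obtain $V_j$ by projecting the eigenvalues of $V_j^0$ onto $[G^{-4},G]$.
- **Step 3.** Starting from $S_1=\mathbf I$, set $H_j=S_j^{1/2}$ and
$$
S_{j+1}=S_j+G^{-1}(\mathbf I-H_jV_jH_j).\tag{2}
$$
- **Step 4.** With $\bar H=J^{-1}\sum_jH_j$, define
$$
\hat\theta=\bar H^{-1}\frac1J\sum_jH_j\hat\theta_j,\qquad \hat\Omega=\bar H^{-2},\qquad W_{\mathbf R}=n(\hat\theta-\boldsymbol c)^\top\hat\Omega^{-1}(\hat\theta-\boldsymbol c).
$$
Reject when $W_{\mathbf R}$ exceeds the upper $\alpha$-quantile of $\chi^2(p_0)$.

Step 3 follows the idea of stabilizing a variance by predictable weights (Luedtke and van der Laan, 2016; Hadad et al., 2021). The feedback in (2) removes the need to forecast the conditional variances.

## 4. Assumptions and statistical results

### 4.1. Assumptions

All limits are taken along arbitrary sequences of laws that satisfy the assumptions with fixed constants. The results are therefore uniform over these laws.

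**Assumption 1.** There are constants $q>2$, $A\ge1$, $c_0>0$, $\kappa\in(0,1]$ and an integer $L\ge1$ such that the following hold.

(i) Almost surely, $\mathsf E_i|\epsilon_i|^q\le A^q$ and $\mathsf P_i(|\epsilon_i|\le t)\le At$ for all $t>0$.

(ii) For every $i$ and every $u\in\mathbb R^p$, almost surely $\mathsf P(|X_i^\top u|\ge\kappa\|\mathbf Ru\|\mid\mathcal F_{i-L})\ge\kappa$.

(iii) $\|\beta^*\|_\infty\vee\|\mathbf R\|_\infty\le(np)^A$, $\ \mathsf P\{\max_i\|X_i\|_\infty>(np)^A\}\le1/n$, and $s\ln(np)\le n^{1-c_0}$.

Part (ii) is a small-ball condition (Mendelson, 2015; Simchowitz et al., 2018), with $\|\mathbf Ru\|$ in place of $\|u\|$. It says nothing about directions in the kernel of $\mathbf R$. It holds in each of the following cases.

(a) The data are i.i.d., $\|\mathbf R\|=O(1)$, $\mathsf E(X_i^\top u)^2\ge c\|u\|^2$ and $\mathsf E(X_i^\top u)^4\le C\|u\|^4$. This follows from the Paley–Zygmund inequality.

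(b) $\mathbf R=(\mathbf I,0)$ and $X_i=(U_i+e_i,Z_i)$, where $e_i$ is standard normal and independent of $(\mathcal F_{i-1},U_i,Z_i)$. The vectors $U_i$ and $Z_i$ are arbitrary. They may contain Cauchy variables, duplicated columns, rare dummies or trends.

(c) $\|\mathbf R\|=O(1)$ and $X_i$ stacks $k$ lags of a vector autoregression of fixed order $k$. The coefficient matrices have bounded norm, and the centred innovations are independent of the past and satisfy the moment bounds in (a). Given $\mathcal F_{i-k-1}$, the vector $X_i$ is an affine function of $k$ innovations whose linear part has a bounded inverse, so Paley–Zygmund applies again. Unit roots and cointegration are allowed.

Assumption 1 is not formally implied by the assumptions of Li et al. (2024). They impose the moment and density bounds on the marginal law of the error, and they bound covariate moments coordinatewise. Their errors satisfy (i) with $q=8$ in the location-scale model with scale bounded above and away from zero. Their designs satisfy (ii) when fourth moments are bounded in every direction, as for Gaussian designs.

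The next assumption is used only to compare variances.

**Assumption 2.** The pairs $(X_i,\epsilon_i)$ are identically distributed, and each is independent of $\mathcal F_{i-1}$. The eigenvalues of $\mathsf EX_iX_i^\top$ and $\mathbf R\mathbf R^\top$ are bounded away from zero and infinity. Moreover, $\mathsf E(X_i^\top u)^4\le C\|u\|^4$ for all $u$, and $\|\mathbf R\Theta\|_{l_\infty}=O(n^{1/4})$.

The conditions of Li et al. imply the stronger bound $\|\mathbf R\Theta\|_{l_\infty}=o(n^{1/8})$.

### 4.2. Preliminary theoretical results

From now on $G_0\le G\le\ln n$, where $G_0$ is a sufficiently large constant depending only on $\tau$, $p_0$ and the constants in Assumption 1.

**Proposition 1** (Bounds for the initial estimators). *Under Assumption 1, $\sum_i\langle X_i^\top\beta^*-\hat y_i\rangle^2=O_p(TN)$. Moreover, with $\Delta=\beta^*-\hat\beta$, w.h.p.*

$$
\sum_i\langle X_i^\top\Delta\rangle^2+n\|\mathbf R\Delta\|^2\le CGN,\qquad \#\{i:|X_i^\top\Delta|>3\sqrt T\}\le 8N/\ln T .
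$$

The weights are built from clipped linear functions, whereas Assumption 1(ii) concerns linear functions. The following lemma connects the two without any moments of the design.

**Lemma 1** (Identification survives clipping). *Let $X$ be a random vector with $\mathsf P(|X^\top u|\ge\kappa|a^\top u|)\ge\kappa$ for every $u$ that is a finite sum of elements of $\mathcal U$. For a probability $\pi$ on $\mathcal U$, put $\mu_r(x)=\sum_u\pi(u)\langle x^\top u\rangle^r$. Then*

$$
|\mu_1(a)|\le64\kappa^{-3}\{\mathsf E|\mu_1(X)|+\mu_2(a)+\mathsf E\mu_2(X)\}.
$$

**Proposition 2** (Bounds for the weights). *Under Assumption 1, w.h.p., for every row of $\mathbf R$, every cell $\mathcal C$ and every $u\in\mathcal U$,*

$$
\Big|\sum_{i\in\mathcal C}f_i(u)\Big|\le Cm\delta_n+G\sum_{i\in\mathcal C}\ell_i(u),\qquad \sum_{i\in\mathcal C}\gamma_i^2\le Cm .
$$

*Also, for large $n$, $\sum_{i\in I_j}\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\succeq bG^{-3}\mathbf I$ for every $j$.*

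### 4.3. Main results

**Theorem 1** (Expansion and rate). *Under Assumption 1,*

$$
\frac1J\sum_{j=1}^J\Big\|\hat\theta_j-\theta-\frac1b\sum_{i\in I_j}\boldsymbol\gamma_i\psi(\epsilon_i)\Big\|=O_p(G^2\delta_n).
$$

*In particular, for fixed $G\ge G_0$, $\ \|J^{-1}\sum_j\hat\theta_j-\theta\|=O_p(n^{-1/2}+\delta_n)$.*

Condition (1) is equivalent to $r_n:=\sqrt n\,\delta_n\to0$.

**Theorem 2** (Asymptotic normality and the Wald test). *Suppose that Assumption 1 and (1) hold, and take $G=\lceil\ln(1/r_n)\rceil$. Then $\|\hat\Omega\|\le C$ w.h.p., and*

$$
\sqrt n\,\hat\Omega^{-1/2}(\hat\theta-\theta)\xrightarrow{d}\mathcal N_{p_0}(0,\mathbf I).
$$

*Hence $W_{\mathbf R}\xrightarrow{d}\chi^2(p_0)$ under $\mathsf H_0$, and the power tends to one whenever $\sqrt n\|\theta-\boldsymbol c\|\to\infty$.*

**Theorem 3** (The variance on regular designs). *If Assumption 2 also holds in Theorem 2, then $\|\hat\Omega-\Omega_{\mathbf R}\|=o_p(1)$.*

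**Theorem 4** (Sharpness). *Let $\mathbf R=(1,0,\dots,0)$, $p\ge n^3$ and $s\ln(np)\le n^{1-c_0}$. Let $\mathcal P_n$ be the class of laws satisfying Assumption 1, where $\kappa\le1/4$ and $A$ is large enough in terms of $q$ and $\tau$.*

*(i) For some $c>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathsf P\in\mathcal P_n}\mathsf P\{|\tilde\theta-\theta|\ge c(n^{-1/2}+\delta_n)\}>0 .
$$

*(ii) If (1) fails, no statistics $\tilde\theta$ and $\tilde\sigma>0$ satisfy both $\tilde\sigma=O_p(1)$ and $\sqrt n(\tilde\theta-\theta)/\tilde\sigma\xrightarrow{d}\mathcal N(0,1)$ along every sequence of laws in $\mathcal P_n$.*

*If $\ln p\ge7(\ln n)^2$, both statements remain true when $\mathcal P_n$ is restricted to i.i.d. laws.*

The rate has a simple explanation. A sparse combination of rarely active covariates can account for about $s\ln p/\ln n$ large responses, and the data cannot reveal whether these are signal or noise. Under a $q$th moment bound, a fraction $\varrho_n$ of such observations can move an expectile by order $\varrho_n^{1-1/q}$. The same exponent is familiar from mean estimation under contamination (Steinhardt et al., 2018). Here it arises in a correctly specified model.

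## 5. Conclusion

When only the tested contrasts are required to be identified, the number of error moments determines the sparsity that a root-$n$ Wald test can tolerate, and (1) is the exact threshold. It is a worst case over designs, and we do not claim that it is necessary under Assumption 2. The procedure takes $s$ and $q$ as inputs and keeps $p_0$ fixed. Adaptation to these inputs, a growing number of constraints, and the limits of polynomial-time methods in this model are not settled here.

## Appendix A: Proofs of the main results

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $G$. Put $\zeta_i=\psi(\epsilon_i)$, $w_i=w(\epsilon_i)$ and $\sigma_i^2=\mathsf E_i\zeta_i^2$. Assumption 1(i) gives $c\le\sigma_i^2\le C$. Since $1/n\le\varrho_n\le n^{-c_0}$, for every fixed $k$,

$$
\ln T\asymp\ln n,\qquad T^{1-q}=\delta_n\ge1/n,\qquad TN=8Gn\delta_n\ln n,\qquad G^k\sqrt T\,N=o(n\delta_n).\tag{A.1}
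$$

*Reduction to the grid.* Let $\beta^\circ\in\mathcal B$ be a rounding of $\beta^*$. For $G\ge A+3$ we have $\|\mathbf R(\beta^*-\beta^\circ)\|_\infty\le n^{-2}$, and w.h.p. $\max_i|X_i^\top(\beta^*-\beta^\circ)|\le n^{-2}$. Replace $\beta^*$ by $\beta^\circ$ and $\epsilon_i$ by $\epsilon_i+\langle X_i^\top(\beta^*-\beta^\circ)\rangle_{n^{-2}}$. The data are unchanged w.h.p., so in Sections A.1–A.5 we may work in this model, where $\beta^*\in\mathcal B$. The symbols $\zeta_i,w_i,\sigma_i$ keep their original meaning.

The new errors satisfy $|\psi(\epsilon_i)-\zeta_i|\le n^{-2}$, $\mathsf E_i|\epsilon_i|^q\le C$ and $\mathsf P_i(|\epsilon_i|\le t)\le A(t+n^{-2})$. Hence, for every $\mathcal G_i$-measurable $d$ with $|d|\le1$,

$$
d\,\mathsf E_i\psi(\epsilon_i+d)\ge\tau_0d^2-n^{-2},\qquad \mathsf E_i\psi(\epsilon_i+d)^2\le C,\qquad \mathsf E_i|(\psi-\psi_T)(\epsilon_i+d)|\le C\delta_n.\tag{A.2}
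$$

We write $d_i=X_i^\top\beta^*-\hat y_i$, $\ \Delta=\beta^*-\hat\beta\in\mathcal U$ and $D_i=X_i^\top\Delta$.

### A.1. Proof of Proposition 1

*The forecasts.* The choice of $\hat y_i$ keeps $\sum_\beta\mathcal K_i(\beta)$ constant, so $\ln\mathcal K_n(\beta^*)\le N$. By monotonicity,
$\langle d_i\rangle\psi_T(\epsilon_i+d_i)\ge\langle d_i\rangle\psi_T(\epsilon_i+\langle d_i\rangle)$.
Using (A.2) and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get

$$
2T\,\mathsf E_i\ln\frac{\mathcal K_i(\beta^*)}{\mathcal K_{i-1}(\beta^*)}\ge\Big(\tau_0-\frac CT\Big)\langle d_i\rangle^2-C\delta_n|\langle d_i\rangle|-n^{-2}\ge\frac{\tau_0}2\langle d_i\rangle^2-C\delta_n^2 .
$$

Summing and using (A.1) gives

$$
\mathsf E\sum_i\langle d_i\rangle^2\le CTN.\tag{A.3}
$$

*The estimator $\hat\beta$.* Let $v(d)=\tau_0\langle d\rangle^2/(4G)$ if $|d|\le2\sqrt T$, and $v(d)=(\ln T)/4$ otherwise. We claim that, for $\mathcal G_i$-measurable $d$,

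$$
\mathsf E_ie^{h(\epsilon_i,d)}\le e^{1/n^2},\qquad \mathsf E_ie^{v(d)-h(\epsilon_i+d,d)}\le e^{1/n^2}.\tag{A.4}
$$

Suppose that $|d|\le2\sqrt T$. The inequality $e^{\langle x\rangle}\le1+x+x^2$ holds for all real $x$. For the first bound, apply it to $x=\langle d\rangle\psi(\epsilon_i)/G$. For the second, use monotonicity and apply it to $x=-\langle d\rangle\psi(\epsilon_i+\langle d\rangle)/G$. By (A.2) and $|\mathsf E_i\psi(\epsilon_i)|\le n^{-2}$, the logarithm of each expectation is at most

$$
n^{-2}-\tau_0\langle d\rangle^2/(4G)+C\langle d\rangle^2/G^2\le n^{-2}.
$$

If $|d|>2\sqrt T$, then both $\mathsf E_ie^{h(\epsilon_i,d)}$ and $\mathsf E_ie^{-h(\epsilon_i+d,d)}$ are at most

$$
T^{-1/2}+T^{1/2}\mathsf P_i(|\epsilon_i|>\sqrt T)\le CT^{-1/2}\le T^{-1/4}.
$$

This proves (A.4).

Iterate (A.4) over $i$, and apply Markov's inequality and a union bound. W.h.p., for all $\beta\in\mathcal B$,

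$$
Q(\beta^*,\beta)\le N,\qquad \sum_iv\big(X_i^\top(\beta^*-\beta)\big)\le Q(\beta,\beta^*)+N .
$$

By the definition of $\hat\beta$, $Q(\hat\beta,\beta^*)\le\max_\beta Q(\beta^*,\beta)\le N$. Therefore $\sum_iv(D_i)\le2N$, and so

$$
\sum_i\langle D_i\rangle^2\le CGN,\qquad \#\{i:|D_i|>2\sqrt T\}\le8N/\ln T.\tag{A.5}
$$

Finally, apply Azuma's inequality to the indicators $\mathbb I(|X_i^\top u|\ge\kappa\|\mathbf Ru\|)$ for $i=L,2L,\dots$. With probability at least $1-e^{N-cn}\to1$, at least $cn$ of them equal one, for every $u\in\mathcal U$. Taking $u=\Delta$ gives $n(\|\mathbf R\Delta\|^2\wedge1)\le CGN=o(n)$. Hence $\|\mathbf R\Delta\|^2\le CGN/n<1$. ∎

### A.2. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** We use Maurey's sampling argument (see Pisier, 1981). Assume $\mu_1(a)\ne0$ and let $k=\lceil1/|\mu_1(a)|\rceil$, so that $1\le k|\mu_1(a)|\le2$. Let $U=u_1+\dots+u_k$, where the $u_l$ are drawn from $\pi$ independently of each other and of $X$.

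For fixed $x$, the probability that some $|x^\top u_l|$ exceeds one is at most $k\mu_2(x)$. Chebyshev's inequality for $\sum_l\langle x^\top u_l\rangle$ then gives, for $0<t\le1$,

$$
\mathsf P\{|x^\top U-k\mu_1(x)|\ge t\}\le2k\mu_2(x)/t^2 .
$$

Use this with $(x,t)=(a,1/2)$, and conditionally on $X$ with $(x,t)=(X,\kappa/4)$. Then

$$
\begin{aligned}
\kappa&\le\mathsf P(|X^\top U|\ge\kappa|a^\top U|)\le\mathsf P(|a^\top U|<1/2)+\mathsf P(|X^\top U|\ge\kappa/2)\\
&\le8k\mu_2(a)+4k\,\mathsf E|\mu_1(X)|/\kappa+32k\,\mathsf E\mu_2(X)/\kappa^2 .
\end{aligned}
$$

Since $k\le2/|\mu_1(a)|$, the lemma follows. ∎

**Proof of Proposition 2.** Fix a row and a cell $\mathcal C$. Write $\mathsf E_i'=\mathsf E(\cdot\mid\mathcal F_{i-G})$ and

$$
z_i=\mathsf E_i'\sum_u\pi_i(u)\{f_i(u)-G\ell_i(u)/2\},\qquad x_i(u)=G^{-2}\{f_i(u)-G\ell_i(u)\}.
$$

Since $|\gamma_i|\le G+1$ and $\ell_i\le2$, we have $|x_i|\le1$ and $x_i^2\le10\ell_i/G^2$. Thus, for $G\ge20$,

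$$
\mathsf E_i'\sum_u\pi_i(u)e^{x_i(u)}\le1+z_i/G^2\le e^{z_i/G^2}.
$$

It follows that $\sum_u\exp\sum_{l\in\mathcal C,\,l\le i}\{x_l(u)-z_l/G^2\}$ is a supermartingale along $\mathcal C$, with initial value $|\mathcal U|\le e^N$. By Markov's inequality, with probability at least $1-e^{-N}$,

$$
0\le\max_{u\in\mathcal U}\sum_{i\in\mathcal C}\{f_i(u)-G\ell_i(u)\}\le2G^2N+\sum_{i\in\mathcal C}z_i.\tag{A.6}
$$

The left inequality holds because $0\in\mathcal U$. By a union bound, (A.6) holds w.h.p. for all $p_0G^7$ pairs of a row and a cell.

As $G\ge L$, Lemma 1 applies to $\pi_i$ and the law of $X_i$ given $\mathcal F_{i-G}$. Put $C_1=64\kappa^{-3}+1$ and take $G\ge2C_1/\tau_0$. Since $\gamma_i\hat w_ig_i\ge(\tau_0|\tilde\gamma_i|-1)|g_i|$, the lemma gives

$$
z_i\le\mathsf E_i'\{(C_1-\tau_0|\tilde\gamma_i|)\,|g_i|\}.
$$

Now $|g_i|\ge\delta_n|\tilde\gamma_i|$, with equality unless $|\tilde\gamma_i|=G$. In that case the factor multiplying $|g_i|$ is negative. We may therefore replace $|g_i|$ by $\delta_n|\tilde\gamma_i|$, and obtain

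$$
z_i\le\delta_n\big(C-\tfrac12\tau_0\,\mathsf E_i'\tilde\gamma_i^2\big).
$$

Insert this into (A.6), and note that $G^2N=o(m\delta_n)$ by (A.1). The first claim follows because $\mathcal U$ is symmetric, $f_i$ is odd and $\ell_i$ is even. We also obtain

$$
\sum_{i\in\mathcal C}\mathsf E_i'\tilde\gamma_i^2\le Cm.\tag{A.7}
$$

Azuma's inequality along $\mathcal C$ then gives the second claim.

For the last claim we use a determinant argument, as in Lai and Wei (1982). Suppose that it fails in block $j$, and let

$$
\Gamma_i=bG^{-3}\mathbf I+\sum_{l\in I_j,\,l<i}\boldsymbol\gamma_l\boldsymbol\gamma_l^\top .
$$

Then $\lambda_{\min}(\Gamma_i)\le2bG^{-3}$ throughout the block. Since $\nu_i^\top\boldsymbol\gamma_i\ge1/G$,

$$
\det\Gamma_{i+1}/\det\Gamma_i=1+\boldsymbol\gamma_i^\top\Gamma_i^{-1}\boldsymbol\gamma_i\ge1+G/(2b).
$$

So the determinant grows over the block by a factor of at least $e^{G/4}$. But $\|\boldsymbol\gamma_i\|\le CG$ bounds that factor by $(CG^5)^{p_0}$, a contradiction for $G\ge G_0$. ∎

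### A.3. Proof of Theorem 1

Fix a row $a^\top$, and set $\xi_i=\psi_T(\epsilon_i+D_i)-\psi_T(\epsilon_i)-\hat w_i\langle D_i\rangle$. W.h.p. $|a^\top\Delta|\le1$. On this event, the corresponding coordinate of $b(\hat\theta_j-\theta)-\sum_{I_j}\boldsymbol\gamma_i\zeta_i$ equals

$$
\sum_{i\in I_j}\gamma_i\{\psi_T(\epsilon_i)-\zeta_i\}-\sum_{i\in I_j}f_i(\Delta)+\sum_{i\in I_j}\gamma_i\xi_i .
$$

Take absolute values and sum over $j$. The first term contributes $O_p(Gn\delta_n)$ by (A.2). By Propositions 1 and 2, the second contributes at most $Cn\delta_n+CG^2N=O(n\delta_n)$ w.h.p. It remains to show that $\sum_i|\xi_i|=O_p(Gn\delta_n)$.

If $|D_i|>1$, then $|\xi_i|\le3(|D_i|\wedge T)$. By (A.5) and (A.1), these indices contribute at most

$$
CG\sqrt T\,N+CTN/\ln T\le CGn\delta_n .
$$

Now let $|D_i|\le1$. Both $\psi_T(\epsilon_i+D_i)-\psi_T(\epsilon_i)$ and $\hat w_iD_i$ lie between $0$ and $D_i$, so $|\xi_i|\le|D_i|$. Moreover, $\xi_i=0$ if $|D_i|\vee|d_i|<|\epsilon_i|\le T-1$. Indeed, $\epsilon_i$, $\epsilon_i+D_i$ and $\epsilon_i+d_i$ then have the same sign, and no truncation occurs. Thus $|\xi_i|\le\eta_i(\Delta)$, where

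$$
\eta_i(u)=|\langle X_i^\top u\rangle|\;\mathbb I\big\{|\epsilon_i|\le|\langle X_i^\top u\rangle|\vee|d_i|\ \text{ or }\ |\epsilon_i|>T-1\big\}.
$$

For fixed $u$, the bounds on the conditional law of $\epsilon_i$ give

$$
\begin{aligned}
\mathsf E_i\eta_i(u)&\le C\big\{\langle X_i^\top u\rangle^2+|\langle X_i^\top u\rangle\langle d_i\rangle|+\varrho_n\big\}\\
&\le C\big\{\sqrt T\langle X_i^\top u\rangle^2+\langle d_i\rangle^2/\sqrt T+\varrho_n\big\}.
\end{aligned}
$$

As $0\le\eta_i(u)\le1$, we have $\mathsf E_i\exp\{\eta_i(u)-2\mathsf E_i\eta_i(u)\}\le1$. Hence w.h.p.

$$
\sum_i\eta_i(u)\le2\sum_i\mathsf E_i\eta_i(u)+2N\qquad\text{for all }u\in\mathcal U .
$$

Take $u=\Delta$ and use (A.3), (A.5) and (A.1). This gives $\sum_i\eta_i(\Delta)=O_p(G\sqrt T\,N)=o_p(n\delta_n)$, which proves the expansion.

For fixed $G$, the $\boldsymbol\gamma_i\zeta_i$ are martingale differences with bounded variance. The stated rate follows. ∎

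### A.4. Proof of Theorem 2

Here $G\to\infty$, $G\le\ln n$, and $G^k\sqrt{r_n}\to0$ for every fixed $k$. By (A.1), (A.3) and $\delta_n\le n^{-1/2}$,

$$
\frac1n\sum_i\mathsf E|\langle d_i\rangle|\le Cn^{-1/4}\ln n.\tag{A.8}
$$

*The block variances.* Let $M=n^{1/10}$ and $\bar V_j=b^{-1}\sum_{I_j}\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\sigma_i^2$. We have

$$
|\psi_M(\epsilon_i+d_i)^2-\psi_M(\epsilon_i)^2|\le4M^2|\langle d_i\rangle|,\qquad |\mathsf E_i\psi_M(\epsilon_i)^2-\sigma_i^2|\le C(M^{2-q}+n^{-2}).
$$

The matrices $\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\{\psi_M(\epsilon_i)^2-\mathsf E_i\psi_M(\epsilon_i)^2\}$ are martingale differences of norm at most $CG^2M^2$. Together with (A.8), these facts give $\mathsf E\sum_j\|V_j^0-\bar V_j\|\le n^{-c}$.

By Proposition 2, w.h.p. $cG^{-3}\mathbf I\preceq\bar V_j\preceq C\mathbf I$ for all $j$. So w.h.p. the projection in Step 2 changes nothing, $V_j\preceq C\mathbf I$ for all $j$, and

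$$
\max_j\|V_j-\bar V_j\|=O_p(n^{-c}).\tag{A.9}
$$

*The recursion.* Write (2) as $S_{j+1}=H_j(\mathbf I-V_j/G)H_j+\mathbf I/G$. For $0<\lambda_-\le1\le\lambda_+\le G$, induction gives

$$
\lambda_-\mathbf I\preceq V_j\preceq\lambda_+\mathbf I\ \text{ for all }j\quad\Longrightarrow\quad \lambda_+^{-1}\mathbf I\preceq S_j\preceq\lambda_-^{-1}\mathbf I\ \text{ for all }j.\tag{A.10}
$$

Thus $G^{-1}\mathbf I\preceq S_j\preceq G^4\mathbf I$ always, and $S_j\succeq c\mathbf I$ for all $j$ w.h.p. The latter bound gives $\|\hat\Omega\|\le C$ w.h.p. Summing (2) yields

$$
\frac1J\sum_jH_jV_jH_j=\mathbf I-\frac GJ(S_{J+1}-\mathbf I)=\mathbf I+O(1/G).\tag{A.11}
$$

*The limit.* Since $\|H_j\|\le G^2$, Theorem 1 gives

$$
\sqrt n\,\bar H(\hat\theta-\theta)=\frac1{\sqrt n}\sum_j\sum_{i\in I_j}H_j\boldsymbol\gamma_i\zeta_i+O_p(G^4r_n).
$$

The matrix $H_j$ depends only on earlier blocks, so the summands are martingale differences given $\mathcal G_i$. After normalization, their conditional covariances add up to $J^{-1}\sum_jH_j\bar V_jH_j$. This tends to $\mathbf I$ in probability by (A.9) and (A.11). Their $q$th absolute moments add up to at most $CG^{3q}n^{1-q/2}\to0$.

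The sum of a martingale difference array is asymptotically normal if its total conditional variance converges in probability to a constant and the conditional Lindeberg condition holds (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). With the Cramér–Wold device, this proves the normal limit. The claims about $W_{\mathbf R}$ follow, since $\bar H\succeq c\mathbf I$ w.h.p. ∎

### A.5. Proof of Theorem 3

Fix a row $a^\top$, and put $u^*=\Theta a$ and $\gamma_i^*=X_i^\top u^*$. Then $\mathsf E(\gamma_i^*w_iX_i)=a$ and $\mathsf E\gamma_i^{*4}\le C$. Write $\operatorname{av}$ for the average over a cell. All $o_p(1)$ terms below are uniform over the $G^7$ cells. The main task is to prove

$$
\operatorname{av}(\gamma_i-\gamma_i^*)^2=o_p(1).\tag{A.12}
$$

*Step 1: a finer bound on $z_i$.* Let $\omega_i=\sum_u\pi_i(u)(\|u\|^2\wedge1)$. We have

$$
\begin{gathered}
\mathsf E_i'\sum_u\pi_i(u)\ell_i(u)\ge c\,\omega_i,\qquad \Big|\sum_u\pi_i(u)\langle a^\top u\rangle-\mathsf E_i'(\gamma_i^*w_ig_i)\Big|\le C\omega_i,\\
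(\mathsf E_i'g_i^2)^{1/2}\le C(\mathsf E_i'|g_i|+\omega_i).
\end{gathered}
$$

The first bound follows from Paley–Zygmund. For the second, use $|x-\langle x\rangle|\le x^2$ when $\|u\|\le1$, and $|\langle x\rangle|\le1$ otherwise. The same argument shows that $g_i$ is within $C\omega_i$, in conditional $L_2$ norm, of the linear form $\sum_{\|u\|\le1}\pi_i(u)X_i^\top u$. The $L_1$ and $L_2$ norms of linear forms are comparable under Assumption 2, which gives the third bound.

Put $\gamma_i^\dagger=\langle\gamma_i^*\rangle_{G/2}$, and define $\varepsilon_i\ge0$ by

$$
\varepsilon_i^2=\mathsf E_i'\big\{|\gamma_i^*|\,\mathbb I(\hat w_i\ne w_i)+|\gamma_i^*-\gamma_i^\dagger|+1/G\big\}^2\le C\big\{\mathsf P(\hat w_i\ne w_i\mid\mathcal F_{i-G})^{1/2}+G^{-2}\big\}.
$$

We have $\mathsf P(\hat w_i\ne w_i)\le C(\mathsf E|\langle d_i\rangle|+n^{-2})$, so (A.8) gives $\operatorname{av}\varepsilon_i^2=o_p(1)$.

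The variable $\gamma_i^*w_i-\gamma_i\hat w_i$ is within $\varepsilon_i$, in conditional $L_2$ norm, of $\hat w_i(\gamma_i^\dagger-\tilde\gamma_i)$. Apply the three bounds above. As $G\to\infty$, the penalty $G\ell_i/2$ absorbs all multiples of $\omega_i$, and

$$
z_i\le\mathsf E_i'\{\hat w_i(\gamma_i^\dagger-\tilde\gamma_i)g_i+C\varepsilon_i|g_i|\}.
$$

On the event $|g_i|>G\delta_n$, the coefficient of $|g_i|$ is at most $C-\tau_0G/2<0$. So $g_i$ may again be replaced by $\delta_n\tilde\gamma_i$. This gives

$$
z_i/\delta_n\le\mathsf E_i'\{\hat w_i(\gamma_i^*-\tilde\gamma_i)\tilde\gamma_i\}+C\varepsilon_i(\mathsf E_i'\tilde\gamma_i^2)^{1/2}.
$$

By (A.6), $\operatorname{av}z_i/\delta_n\ge-o(1)$ w.h.p. By (A.7) and Cauchy–Schwarz, the last term above has average $o_p(1)$. Removing $\mathsf E_i'$ from the average of the first term costs a martingale with variance at most $CG^4/m$. Hence

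$$
\operatorname{av}\{\hat w_i(\tilde\gamma_i-\gamma_i^*)\tilde\gamma_i\}\le o_p(1).\tag{A.13}
$$

*Step 2: balance in the direction $u^*$.* Choose a grid value $t\in[\sqrt{\delta_n},2\sqrt{\delta_n}]$. Apply Proposition 2 with $u$ equal to $t$ times the $l$th unit vector, and use $|x-\langle x\rangle|\le x^2$. This gives

$$
|a_l-\operatorname{av}(\gamma_i\hat w_ix_{il})|\le CG\sqrt{\delta_n}\,\operatorname{av}(1+x_{il}^2),
$$

where $x_{il}$ is the $l$th entry of $X_i$. Multiply by $|u_l^*|$, sum over $l$ and over the cells, and use $\|u^*\|_1=O(n^{1/4})$. Then

$$
\operatorname{av}(\hat w_i\gamma_i\gamma_i^*)=a^\top u^*+O_p(G^8\sqrt{r_n}).
$$

By Chebyshev's inequality and (A.8), $a^\top u^*=\mathsf E(w_i\gamma_i^{*2})=\operatorname{av}(\hat w_i\gamma_i^{*2})+o_p(1)$. As $|\gamma_i-\tilde\gamma_i|\le1/G$, we obtain

$$
\operatorname{av}\{\hat w_i(\tilde\gamma_i-\gamma_i^*)\gamma_i^*\}=o_p(1).
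$$

Subtract this from (A.13) and use $\hat w_i\ge\tau_0$. This proves (A.12).

*Step 3: the recursion.* By (A.12), (A.9), $\sigma_i^2\le C$ and Chebyshev's inequality, $\max_j\|V_j-\Omega_{\mathbf R}\|=o_p(1)$. The eigenvalues of $\Omega_{\mathbf R}$ lie in $[c,C]$. By (A.10), w.h.p. the same is true of all the $S_j$.

Put $E_j=S_j^{-1}-\Omega_{\mathbf R}$ and $F(S)=\operatorname{tr}(\Omega_{\mathbf R}S)-\ln\det S$. Then $\nabla F(S_j)=-E_j$ and $S_{j+1}-S_j=G^{-1}H_j\{E_j+o_p(1)\}H_j$. Taylor's formula gives, uniformly in $j$,

$$
G\{F(S_{j+1})-F(S_j)\}=-\operatorname{tr}(E_jH_jE_jH_j)+o_p(1)\le-c\|E_j\|^2+o_p(1).
$$

Summing over $j$ yields $J^{-1}\sum_j\|E_j\|^2\le CG/J+o_p(1)$. Hence $\bar H-\Omega_{\mathbf R}^{-1/2}=o_p(1)$, and the theorem follows. ∎

### A.6. Proof of Theorem 4

As in Cai and Guo (2017), we compare one law with a mixture over sparse vectors. Work along a subsequence on which $r_n$ is bounded away from zero. Set

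$$
k=\Big\lfloor\frac{\ln p}{3\ln n}\Big\rfloor,\qquad \rho=\frac{sk}n,\qquad M=\rho^{-1/q},\qquad p'=\Big\lfloor\frac{p-1}s\Big\rfloor .
$$

Then $\rho\asymp\varrho_n\to0$. Since $q>2$, also $n\rho=sk\to\infty$.

*The laws.* Draw independently $x_{i1}\sim\text{Bernoulli}(1/2)$, $B_i\sim\text{Bernoulli}(\rho)$, and $e_i$ uniform on the interval of length one for which $\mathsf E\psi(e_i)=0$. Put $O_i=x_{i1}B_i$. Form $s$ groups of $p'$ nuisance covariates, and set any remaining covariates to zero. At time $i$ the *active* group is

$$
t_i=1+\Big\lfloor\frac1k\sum_{l<i}O_l\Big\rfloor .
$$

Covariates in inactive groups are zero, and no group is active if $t_i>s$. Let $\mathcal F_i$ be generated by all variables up to time $i$.

Under $\mathsf P_0$, the active covariates are independent $\text{Bernoulli}(\rho/4)$ variables, and $y_i=e_i+MO_i$. The model then holds with $\beta^*=(\theta_0,0,\dots,0)$, where $\theta_0$ solves $\mathsf E\psi(e_i+MB_i-\theta_0)=0$. The slope bounds on $\psi$ give $\tau_0M\rho\le\theta_0\le M\rho/\tau_0$. Thus $\theta_0\asymp\delta_n$.

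For $\boldsymbol l\in\{1,\dots,p'\}^s$, define $\mathsf P_{\boldsymbol l}$ by two changes. Covariate $l_{t_i}$ of the active group is set equal to $O_i$, and $y_i=e_i+MO_i\,\mathbb I(t_i\le s)$. The model now holds with error $e_i$, coefficient $M$ on each of the $s$ selected covariates, and $\theta=0$.

All these laws satisfy Assumption 1(i) and (iii) when $A\ge3$. For (ii), condition on $\mathcal F_{i-1}$ and on the event $B_i=0$, which has probability at least $1/2$. The nuisance covariates are then independent of $x_{i1}$. Whatever their values, one of the two values of $x_{i1}$ gives $|X_i^\top u|\ge|u_1|/2$. So (ii) holds with $\kappa=1/4$.

*Indistinguishability.* Let $\bar{\mathsf P}$ be the average of the $\mathsf P_{\boldsymbol l}$. Since $\sum_iO_i$ is binomial with mean $sk/2\to\infty$, w.h.p. $t_i\le s$ for all $i$. Condition on values of $(x_{i1},B_i,e_i,t_i)_{i\le n}$ in this event. These variables have the same law under $\mathsf P_0$ and $\bar{\mathsf P}$, and they determine the same responses.

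Let $\alpha_t$ be the probability that a $\text{Bernoulli}(\rho/4)$ column matches $(O_i)$ at all times when group $t$ is active. The conditional likelihood ratio of $\bar{\mathsf P}$ to $\mathsf P_0$ is a product of $s$ independent factors. The $t$th factor is the number of matching columns in group $t$, divided by $p'\alpha_t$. It has mean one and variance at most $1/(p'\alpha_t)$. So the conditional $\chi^2$ divergence is at most $e^Y-1$, where

$$
Y=\sum_{t=1}^s\frac1{p'\alpha_t}.
$$

Extend the sequence $(O_i)$ beyond $n$. Each active period then has $k$ ones and a negative binomial number $F$ of zeros, with success probability $\rho/2$. Therefore

$$
\mathsf E\alpha_t^{-1}\le(4/\rho)^k\,\mathsf E(1-\rho/4)^{-F}=(4/\rho)^k(2-\rho/2)^k\le n^k\le p^{1/3}.
$$

Thus $\mathsf EY\le Cs^2p^{-2/3}\le Cs^2/n^2\to0$. The conditional total variation distance is at most $1\wedge(e^Y-1)^{1/2}$. Hence the total variation distance between $\mathsf P_0$ and $\bar{\mathsf P}$ tends to zero.

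*The i.i.d. version.* Instead, draw the $t_i$ independently and uniformly from $\{1,\dots,s\}$. Every $\mathsf P_0$ and $\mathsf P_{\boldsymbol l}$ is now an i.i.d. law, and only the bound on $Y$ changes. With $\lambda=1/\ln(4/\rho)$,

$$
\mathsf E\alpha_t^{-\lambda}\le(1+2\rho/s)^n\le e^{2k}.
$$

By Markov's inequality and a union bound, w.h.p.

$$
\max_t\ln(1/\alpha_t)\le(2k+2\ln n)\ln n\le\tfrac23\ln p+2(\ln n)^2 .
$$

On this event $Y\le Cs^2p^{-1/3}e^{2(\ln n)^2}$, which tends to zero when $\ln p\ge7(\ln n)^2$.

*Proof of (i).* For those $n$ with $r_n\ge1$, the construction shows that every estimator errs by at least $\theta_0/2$ with probability at least $1/2-o(1)$ under one of the laws. For those $n$ with $r_n<1$, take $X_i=(1,0,\dots,0)^\top$ and unit-variance normal errors with zero $\tau$-expectile. The laws with $\theta=0$ and $\theta=n^{-1/2}$ are at total variation distance below $1/2$, which gives the bound of order $n^{-1/2}$.

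*Proof of (ii).* Suppose that such statistics exist. Put $Z_0=\sqrt n(\tilde\theta-\theta_0)/\tilde\sigma$ and $Z_1=\sqrt n\,\tilde\theta/\tilde\sigma$. Then $\mathsf E\arctan Z_0\to0$ under $\mathsf P_0$. Also $\mathsf E\arctan Z_1\to0$ uniformly over the $\mathsf P_{\boldsymbol l}$, hence under $\bar{\mathsf P}$, and hence under $\mathsf P_0$.

Under $\mathsf P_0$, however, $Z_0$ is tight, while $Z_1-Z_0=\sqrt n\,\theta_0/\tilde\sigma$ is positive and bounded away from zero in probability. So $\liminf\mathsf E(\arctan Z_1-\arctan Z_0)>0$, a contradiction. ∎
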